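\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[utf8]{inputenc}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\perf}{\mathtt{pr}}
\newcommand{\eff}{\mathtt{eff}}
\newcommand{\Geo}{\textnormal{\textsc{Geo}}}
\newcommand{\Stein}{\textnormal{\textsc{Stein}}}
\newcommand{\Triples}{\textnormal{\textsc{Triples}}}
\newcommand{\Trust}{\textnormal{\textsc{Trust}}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Stein's Paradox in Learning-Augmented\\ Contract Scheduling, Bidding and Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that randomized online algorithms exhibit an analogue of Stein's paradox. Consider $d$ unrelated instances of contract scheduling, each with a predicted interruption time. The true times are arbitrary positive numbers fixed in advance, the algorithm may process the instances in random order, and its expected performance is averaged over the batch. The optimal robustness is $R^*\approx2.455$ for every $d$. For $d\le2$, every $R^*$-robust algorithm has ratio exactly $R^*$ on almost every input. For $d\ge3$, there is an algorithm whose ratio is strictly below $R^*$ on \emph{every} input.

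As $d$ grows, the consistency-robustness trade-off disappears. One algorithm of robustness exactly $R^*$ asymptotically matches the best prediction-scaled schedule in hindsight, provided the predictions are correct within a factor $\exp(d^{1/4})$. Moreover, the optimal consistency at robustness $R^*$ is $1+2/(bd)+O(d^{-4/3})$, where $b\approx3.513$. The threshold of three instances also holds for online bidding and linear search. For ski rental, and for the hard inputs of one-max search, the phenomenon does not occur at any batch size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning-augmented algorithm receives a prediction about its input~\cite{LV21,PSK18}. It is judged by its \emph{consistency}, which is its performance ratio when the prediction is correct, and by its \emph{robustness}, which is its ratio in the worst case. For many problems, improving the first requires giving up some of the second. Algorithms that optimize this exchange can also be \emph{brittle}: an arbitrarily small error may erase their advantage~\cite{EADL24}. The designer is left with many algorithms whose performance curves cross~\cite{BP25}.

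Angelopoulos, D\"urr and Melidi~\cite{ADM25} proposed to choose among these curves with the tools of decision theory. For ski rental, one-max search and contract scheduling, they select the best algorithm of a given robustness according to a distance or risk measure. The choice depends on a weight function or an error distribution supplied by the user. They suggest multi-valued predictions and repeated access to the oracle as further directions.

Decision theory asks a question that precedes the choice of any measure: is a procedure \emph{admissible}, or is there another that is never worse and sometimes better? Stein~\cite{Ste56} found that the answer can depend on how many unrelated problems are solved together. The usual minimax estimator of $d$ normal means is admissible for $d\le2$. For $d\ge3$ it is beaten at every parameter value by an estimator that shrinks towards an arbitrary guess~\cite{JS61}. In our terminology, that estimator gains consistency and loses no robustness.

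This suggests the question of this work: \emph{can an online algorithm with untrusted predictions beat the optimal prediction-free algorithm on every input?} When it can, no weight function is needed to decide whether the predictions should be used.

\smallskip
{\bf Three sequencing problems: contract scheduling, bidding and search.}
In \emph{contract scheduling}~\cite{RZ91}, a processor executes runs, called contracts, until it is interrupted at an unknown time. Only the longest completed contract counts. The optimal ratio between the interruption time and this length is $4$ for deterministic schedules. For randomized schedules it is $R^*\approx2.455$, with the upper bound due to~\cite{Ang15} and the lower bound to Zaakour et al.~\cite{ZDDPA26}. Predictions were studied in~\cite{AK23,ABDS24,ADM25} for deterministic schedules and in~\cite{ZDDPA26} for randomized ones. The last work shows that an $R$-robust randomized schedule has consistency at least $(1-(\ln2)/R)^{-1}$.

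In \emph{online bidding} one pays for increasing bids until one of them reaches an unknown target. In \emph{linear search} one looks for a target on the line. The optimal randomized ratios are $e$~\cite{CKNY08} and approximately $4.591$~\cite{BN70,KRT96}, respectively. Randomized trade-offs for a single bidding instance were obtained in~\cite{AS25,DZDA26,LLLSY26}.

\subsection{Contributions}

We consider a batch of $d$ instances, each with its own prediction. An oblivious adversary fixes all the inputs, and no statistical relation between them is assumed. The algorithm may choose the order of the instances. Its performance is the expected average over the batch, so robustness is a guarantee on that average and not on each instance. We use the standard bi-infinite form of the sequencing problems, in which no bound on the unknown value is given.

\smallskip
{\bf A threshold at three instances} \
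For contract scheduling, the optimal robustness is $R^*$ for every $d$. If $d\le2$, every $R^*$-robust algorithm has ratio exactly $R^*$ on almost every input (Theorem~\ref{thm:small}). If $d\ge3$, an explicit algorithm has ratio strictly below $R^*$ on every input, however wrong the predictions are (Theorem~\ref{thm:stein}). The same threshold holds for online bidding and linear search (Theorem~\ref{thm:bidding}). The gain that we prove for $d=3$ is small, and we do not optimize it. The next two results, both for contract scheduling, amplify it.

\smallskip
{\bf Choosing the best schedule at no cost in robustness} \
There is an algorithm of robustness exactly $R^*$ that comes within $O(d^{-1/4})$ of the best prediction-scaled schedule in hindsight, whenever the predictions are correct within a factor $\exp(d^{1/4})$ (Theorem~\ref{thm:learn}). The competing schedule may be tuned to the actual errors and need not be robust at all. The user supplies no weight function, tolerance or error distribution.

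\smallskip
{\bf The optimal consistency} \
The best consistency of an $R^*$-robust algorithm is $1+2/(bd)+O(d^{-4/3})$, where $b\approx3.513$ (Theorem~\ref{thm:cons}). By the bound of~\cite{ZDDPA26}, treating each instance separately requires robustness $\Omega(d)$ for this consistency. The factor $2$ reflects the threshold: the first two instances must use geometric schedules, whereas almost nothing need be lost on the others.

\smallskip
Section~\ref{sec:model} defines the model. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:large} treats large batches. Section~\ref{sec:bidding} covers bidding and search. Section~\ref{sec:ski} shows that the other two problems of~\cite{ADM25} behave differently. All proofs are in the appendix.

\smallskip
\noindent
{\bf Other related work} \
Our strategy follows the statistical one. We prove impossibility with slowly varying priors, as in Blyth's method~\cite{Bly51}. We obtain the improvement from a positive superharmonic function, as in the work of Brown~\cite{Bro71} and Stein~\cite{Ste81}. Brown~\cite{Bro66} extended Stein's result to general location problems. Pooling also helps in stochastic optimization~\cite{GK22} and in prediction-powered estimation~\cite{LI25}. These results concern noisy observations of unknown parameters. In our setting there is no sampling model, an action is an infinite sequence, and all randomness belongs to the algorithm. We know of no earlier threshold of this kind in competitive analysis.

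The benchmark of Theorem~\ref{thm:learn} is that of Robbins's compound decision problem~\cite{Rob51}. Learning across instances with predictions appears in~\cite{ACEPS21,KBTV22}, with guarantees that carry an additive regret term. Zaakour et al.~\cite{ZDDPA26} use i.i.d.\ past instances to tune a smoothing parameter, and each resulting schedule remains subject to the single-instance trade-off. We borrow the representation of a randomized sequence by a function and a random shift from~\cite{DZDA26,LLLSY26,ZDDPA26}. We also use an experts algorithm with constant regret to one distinguished expert~\cite{CMS07,EKMW08,SNL14}.

\section{The Decision-Theoretic Model}
\label{sec:model}

\subsection{A Single Instance}

Let $y>0$ be the predicted interruption time and $T>0$ the true one. The \emph{error} is $\theta=\ln(T/y)$. A \emph{schedule} is an increasing sequence $z=(z_k)_{k\in\Z}$ with $z_k\to\pm\infty$ as $k\to\pm\infty$. Its $k$-th contract completes at time $ye^{z_k}$, and its \emph{gaps} are $\Delta_k=z_k-z_{k-1}$. Thus a schedule is always scaled by the prediction. Its \emph{efficiency} is the length of the longest completed contract divided by $T$:
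\[
f_z(\theta)=e^{-\theta}\max_{k:\,z_k\le\theta}\left(e^{z_k}-e^{z_{k-1}}\right)\in(0,1).
\]
A completed contract stays available, so
\begin{equation}
f_z(\theta+s)\ge e^{-s}f_z(\theta)\ge f_z(\theta)-s\qquad\text{for all }s\ge0.
\label{eq:onesided}
\end{equation}

A schedule is \emph{monotone} if its contract lengths increase. Any schedule can be made monotone without decreasing its efficiency at any $\theta$. To do so, delete every contract that is not longer than all earlier ones, run the others without idling, and append doubling contracts if a last one remains.

Define
\[
a(x)=1-e^{-x},\qquad M(x)=a(x)^2/x\qquad(x>0).
\]
The function $M$ tends to $0$ at both ends of its domain. Its only critical point is the positive root $\beta\approx1.256$ of $e^\beta=1+2\beta$. We write
\[
b=e^\beta\approx3.513,\qquad m=M(\beta)\approx0.407,\qquad R^*=1/m.
\]
Differentiating $\ln M$ twice gives $M''(\beta)=-m(b-2)/(2\beta^2)<0$.

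We call a schedule \emph{geometric} if $z_k=k\beta+\phi$ for some \emph{phase} $\phi$. Its efficiency never exceeds $a(\beta)=1-1/b$. The optimal prediction-free algorithm~\cite{Ang15}, denoted by $\Geo$, draws $\phi$ uniformly from $[0,\beta)$. Its expected efficiency is $m$ at every $\theta$.

\subsection{A Batch of Instances}

A batch has fixed predictions $y_1,\dots,y_d$ and an unknown error vector $\theta\in\R^d$, chosen independently of the algorithm's random bits $\omega$. A \emph{sequential} algorithm repeatedly selects an unprocessed instance $i$, commits to a schedule $Z_i$, and observes $\theta_i$ at the interruption. All our algorithms use a uniformly random order, so they also apply when the $d$ instances arrive in random order.

Most of our impossibility results hold for a larger class. In a \emph{leave-one-out} algorithm, $Z_i$ is any measurable function of $\omega$ and of the vector $\theta_{-i}$ of all the other errors. Every sequential algorithm is of this form.

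The efficiency and the \emph{performance ratio} of an algorithm $A$ are
\[
\eff(A,\theta)=\frac1d\sum_{i=1}^d\E f_{Z_i}(\theta_i),\qquad \perf(A,\theta)=\frac1{\eff(A,\theta)}.
\]
Its robustness is $\sup_\theta\perf(A,\theta)$ and its consistency is $\perf(A,0)$. For $d=1$ these are the definitions of~\cite{ZDDPA26}. It is convenient to work with the \emph{surplus} over $\Geo$,
\[
S_A(\theta)=\sum_{i=1}^d\left(\E f_{Z_i}(\theta_i)-m\right).
\]
An algorithm is $R^*$-robust exactly when $S_A\ge0$ everywhere. The surplus of a random mixture of algorithms is the corresponding mixture of their surpluses.

\section{Contract Scheduling: The Threshold}
\label{sec:threshold}

\noindent\emph{Objective:} Determine for which $d$ an $R^*$-robust algorithm can improve on $\Geo$ on a set of inputs of positive Lebesgue measure.

\subsection{One or Two Instances}

We call $p:\R^d\to(0,\infty)$ \emph{slow} if it is continuously differentiable and integrable, and $|\partial_ip|\le p/50$ for all $i$. Let $\bar p(\theta)$ be the average of $p$ over the axis-parallel cube of side $\beta$ centered at $\theta$. Let
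\[
I(p)=\int|\nabla p|^2/p
\]
be the Fisher information of $p$. We do not normalize $p$. In one dimension, define
\[
D(u,v)=\frac m2(u+v)-a(u)a(v),\qquad G_p(z)=\sum_kp(z_k)\min\{1,D(\Delta_k,\Delta_{k+1})\}.
\]
The quantity $G_p(z)$ measures how far $z$ is from being geometric. The next lemma takes the place that the Cram\'er--Rao inequality has in Stein's argument.

\begin{lemma}[Appendix~\ref{app:threshold}]
\label{lem:info}
There is an absolute constant $C$ such that, for every monotone schedule $z$ and every slow function $p$ on $\R$,
\[
\int(m-f_z)\,\bar p\ \ge\ \tfrac12G_p(z)-C\,I(p).
\]
Moreover, $G_p(z)\ge0$, with equality only if $z$ is geometric.
\end{lemma}

In words, knowledge of a prior improves on $\Geo$ by at most a constant times its Fisher information. In one or two dimensions there are priors that tend to the constant $1$ while their information tends to $0$. This yields part (ii) below.

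\begin{theorem}[Appendix~\ref{app:threshold}]
\label{thm:small}
Let $A$ be a leave-one-out algorithm for $d$ instances.
\begin{enumerate}
\item[(i)] The robustness of $A$ is at least $R^*$.
\item[(ii)] If $d\le2$ and $A$ is $R^*$-robust, then $\perf(A,\theta)=R^*$ for almost every $\theta$. If $d=1$, this holds for every $\theta$.
\item[(iii)] If $A$ is $R^*$-robust, then $\liminf_{|\theta|\to\infty}|\theta|^2S_A(\theta)<\infty$.
\end{enumerate}
\end{theorem}

For $d\le2$, all optimally robust algorithms therefore tie under any measure that integrates the performance ratio against a weight function, such as the average distance of~\cite{ADM25}. The next result shows that the exceptional null set cannot be removed for $d=2$. Predictions can help there, but only in a brittle way. It also shows that a fixed processing order allows no gain.

\begin{proposition}[Appendix~\ref{app:threshold}]
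\label{prop:brittle}
(i) For $d=2$ there is an $R^*$-robust sequential algorithm of consistency less than $2.08$. (ii) For every $d$, an $R^*$-robust sequential algorithm that processes the instances in a fixed order has $\perf(A,\theta)=R^*$ for all $\theta$.
\end{proposition}

\subsection{Three or More Instances}
\label{subsec:stein}

We deform $\Geo$ slightly. Given a smooth $g:\R\to\R$ with $|g'|\le1/2$, let $\zeta$ be the inverse of $x\mapsto(x-g(x))/\beta$. The \emph{$g$-warped} schedule is $z_k=\zeta(k+U)$, with $U$ uniform in $[0,1)$. For $g=0$ it is $\Geo$. Write $\theta=\zeta(t)$. The last contract completed by the interruption ends at $\zeta(t+s)$, with $s$ uniform in $(-1,0]$. Counting only this contract gives
\begin{equation}
\E f_z(\theta)\ge\int W(s)\,e^{\zeta(t+s)-\zeta(t)}\,ds,\qquad W=\one_{(-1,0]}-\one_{(-2,-1]}.
\label{eq:kernel}
\end{equation}
Note that $M(x)=\int W(s)e^{xs}ds$. We state the next lemma for a general kernel, for use in Section~\ref{sec:bidding}.

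\begin{lemma}[Appendix~\ref{app:threshold}]
\label{lem:expand}
Let $W$ be bounded, measurable and zero on $(1,\infty)$. Let $M(x)=\int W(s)e^{xs}ds$, let $\beta>0$ satisfy $M'(\beta)=0$, and fix $C_0>0$. Suppose that $|g'|\le1/2$ everywhere, and that $|g^{(j)}(x)|\le C_0\rho^{-j}$ for $j=1,2,3$ and $|x-\theta|\le\rho/2$. If $\rho$ is large enough, then for $t=\zeta^{-1}(\theta)$,
\[
\int W(s)\,e^{\zeta(t+s)-\zeta(t)}\,ds=M(\beta)+\frac{\beta^2M''(\beta)}2\left(g''(\theta)+g'(\theta)^2\right)+O(\rho^{-3}).
\]
The threshold on $\rho$ and the implied constant depend only on $W$, $\beta$ and $C_0$.
\end{lemma}

The lemma explains the threshold. With $h=e^g$ we have $g''+g'^2=h''/h$. Suppose that each instance is warped by the restriction of a single function $g$ on $\R^d$ to the corresponding coordinate. The changes in efficiency then add up to a negative multiple of $\sum_i\partial_i^2h/h$. We therefore need a positive, strictly superharmonic $h$, and such functions exist only for $d\ge3$.

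An instance can be warped in this way only when all the other errors are known. This is true of the last instance, and in a random order every instance is equally likely to be last.

\medskip
\noindent{\bf Algorithm $\Stein_d$.} \ Let $L$ be a large absolute constant, and define
\[
\rho(\theta)=\sqrt{L^2+|\theta|^2},\qquad g(\theta)=-\tfrac12\ln\rho(\theta).
\]
Process the instances in uniformly random order, and run $\Geo$ on the first $d-1$. If $i$ is the last instance, run on it the schedule warped by $x\mapsto g(\theta_1,\dots,\theta_{i-1},x,\theta_{i+1},\dots,\theta_d)$.

\begin{theorem}[Appendix~\ref{app:threshold}]
\label{thm:stein}
There are absolute constants $L$ and $\gamma>0$ such that, for every $d\ge3$ and every $\theta\in\R^d$,
\[
S_{\Stein_d}(\theta)\ge\frac{\gamma}{1+|\theta|^2}.
\]
In particular, $\perf(\Stein_d,\theta)<R^*$ on every input.
\end{theorem}

By Theorem~\ref{thm:small}(iii), the quadratic decay cannot be improved. Our performance ratio is the harmonic mean of the individual ratios $1/\E f_{Z_i}(\theta_i)$. Appendix~\ref{app:threshold} shows that the threshold is the same for their arithmetic mean.

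\section{Contract Scheduling: Large Batches}
\label{sec:large}

A small gain that never turns into a loss can pay for much larger deviations from $\Geo$. Let $\Triples$ be the algorithm that splits a random order into consecutive triples, runs $\Stein_3$ on each, and runs $\Geo$ on any leftover instances. For $K\ge1$, let $\pi_K(\theta)$ be the probability that three distinct random coordinates of $\theta$ all lie in $[-K,K]$. Theorem~\ref{thm:stein} gives, for $d\ge3$,
\begin{equation}
S_{\Triples}(\theta)\ge\left\lfloor\frac d3\right\rfloor\frac{\gamma\,\pi_K(\theta)}{1+3K^2}\ge\frac{\gamma'd}{K^2}\,\pi_K(\theta),\qquad\gamma'=\frac\gamma{20}.
\label{eq:triples}
\end{equation}
Suppose that the loss of some algorithm relative to $\Geo$ is at most $\pi_K(\theta)$ times a quantity much smaller than $d/K^2$. Running $\Triples$ instead with a small probability then cancels the loss on all inputs at once.

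\subsection{The Best Schedule in Hindsight}

\begin{theorem}[Appendix~\ref{app:large}]
\label{thm:learn}
For every $d$ there is an $R^*$-robust sequential algorithm $A$ such that, for every $\theta\in\R^d$,
\[
\eff(A,\theta)\ \ge\ \sup_z\ \frac1d\sum_{i:\,|\theta_i|\le d^{1/4}}f_z(\theta_i)\ -\ O(d^{-1/4}).
\]
The supremum is over all schedules, and the implied constant is absolute.
\end{theorem}

By averaging, the comparison extends to randomized schedules. It covers every single-instance rule that scales with the prediction, including Pareto-optimal schedules, schedules built for a given tolerance, and schedules optimized for a fixed weight function or distribution of the relative error. Standard regret bounds would give such a comparison with robustness $R^*+o(1)$. Inequality~\eqref{eq:triples} removes the $o(1)$.

\subsection{Optimal Consistency}

\begin{theorem}[Appendix~\ref{app:large}]
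\label{thm:cons}
Let $d\ge2$. Every $R^*$-robust sequential algorithm satisfies $\eff(A,0)\le1-\frac2{bd}$, and there is one with $\eff(A,0)\ge1-\frac2{bd}-O(d^{-4/3})$. Hence the optimal consistency of such algorithms is
\[
1+\frac2{bd}+O(d^{-4/3}).
\]
\end{theorem}

For the first bound, we place all but two of the errors at random, very far from $0$. Robustness then forces the first two schedules to be geometric, even when the first prediction turns out to be exact. Each of them loses at least $1/b$.

The matching algorithm aligns these two geometric schedules with their predictions, and from the third instance on it trusts the predictions for as long as they are exact. Three rarely used algorithms cancel its losses. Since it tests for exactness, it is brittle. The guarantee of Theorem~\ref{thm:learn} converges more slowly but tolerates errors.

\section{Online Bidding and Linear Search}
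\label{sec:bidding}

In online bidding the target is $ye^\theta$ and the bids are $ye^{z_k}$. In linear search the target is at distance $ye^\theta$ on an unknown side. The searcher turns at distances $ye^{z_k}$ on alternating sides, where $z_{k+2}>z_k$. In both problems $z_k\to\pm\infty$ as $k\to\pm\infty$. Put $\chi=0$ for bidding and $\chi=1$ for search. The ratio of the cost to the optimum, averaged over the two sides in the case of search, is
\begin{equation}
c_z(\theta)=\chi+e^{-\theta}\sum_{k:\,z_k<\theta}\left(e^{z_{k+1}}+\chi e^{z_k}\right).
\label{eq:cost}
\end{equation}
Indeed, excursion $k$ is paid in full if the target is on its side and $z_k<\theta$, or on the other side and $z_{k-1}<\theta$. The optimal randomized ratio is $R_\chi=\chi+\min_{x>0}(e^x+\chi)/x$, so $R_0=e$ and $R_1\approx4.591$. The performance ratio of a batch is the average of its $d$ expected ratios.

\begin{theorem}[Appendix~\ref{app:other}]
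\label{thm:bidding}
For both online bidding and linear search, the following hold.
\begin{enumerate}
\item[(i)] For every $d$, every leave-one-out algorithm has robustness at least $R_\chi$.
\item[(ii)] For $d\le2$, every $R_\chi$-robust leave-one-out algorithm has ratio exactly $R_\chi$ on almost every input.
\item[(iii)] For every $d\ge3$, there are $\gamma_d>0$ and a sequential algorithm whose ratio is at most $R_\chi-\gamma_d/(1+|\theta|^2)$ on every input. In bidding, the algorithm only needs to observe which bids succeeded.
\end{enumerate}
\end{theorem}

\section{Ski Rental and One-Max Search}
\label{sec:ski}

The three problems above have no natural scale, and their hardest prior is the improper uniform prior on $\theta$. Ski rental and one-max search have a known scale and a hardest prior that is a probability distribution. This rules out the phenomenon.

For continuous ski rental we average the expected ratios over the batch. The optimal randomized ratio is $e/(e-1)$~\cite{KMMO94}. For one-max search with prices in $[1,H]$, the efficiency is the profit divided by the maximum price, and we aggregate as in Section~\ref{sec:model}. The optimal randomized ratio $r$ solves $r=\ln\frac{H-1}{r-1}$~\cite{EFKT01}. A \emph{ramp} with peak $x$ is an input whose prices rise continuously from $1$ to $x$ and then drop to $1$.

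\begin{proposition}[Appendix~\ref{app:other}]
\label{prop:ski}
Let $d$ be arbitrary. An $e/(e-1)$-robust leave-one-out algorithm for ski rental has ratio $e/(e-1)$ for almost every vector of horizons. An $r$-robust leave-one-out algorithm for one-max search has ratio $r$ on ramps, for almost every vector of peaks in $[r,H]^d$.
\end{proposition}

\section{Conclusion}

For three classical sequencing problems, the optimal randomized algorithm is beaten on every input once three unrelated instances are averaged and may be shuffled. For contract scheduling, a large batch allows optimal robustness together with near-optimal use of the predictions.

Several questions remain open. We do not know the optimal consistency for $d=3$, or the best rate in Theorem~\ref{thm:learn}. Other ways of aggregating a batch, such as a risk measure of the individual efficiencies, may have other thresholds. Finally, one would like a criterion for the phenomenon in general online problems, in the spirit of Brown's recurrence criterion for estimators~\cite{Bro71}.

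\begin{thebibliography}{99}
\small
\bibitem{Ang15} S. Angelopoulos. Further connections between contract-scheduling and ray-searching problems. \emph{IJCAI}, 2015.
\bibitem{ABDS24} S. Angelopoulos, M. Bienkowski, C. D\"urr, B. Simon. Contract scheduling with distributional and multiple advice. \emph{IJCAI}, 2024.
\bibitem{ADM25} S. Angelopoulos, C. D\"urr, G. Melidi. Decision-theoretic approaches for improved learning-augmented algorithms. arXiv:2501.17701, 2025.
\bibitem{AK23} S. Angelopoulos, S. Kamali. Contract scheduling with predictions. \emph{J. Artif. Intell. Res.} 77, 2023.
\bibitem{AS25} S. Angelopoulos, B. Simon. Learning-augmented online bidding in stochastic settings. \emph{NeurIPS}, 2025.
\bibitem{ACEPS21} A. Antoniadis, C. Coester, M. Eli\'a\v{s}, A. Polak, B. Simon. Learning-augmented dynamic power management with multiple states via new ski rental bounds. \emph{NeurIPS}, 2021.
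\bibitem{BN70} A. Beck, D. J. Newman. Yet more on the linear search problem. \emph{Israel J. Math.} 8, 1970.
\bibitem{BP25} Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. \emph{AISTATS}, 2025.
\bibitem{Bly51} C. R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Bro66} L. D. Brown. On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{Bro71} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{CMS07} N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.
\bibitem{CKNY08} M. Chrobak, C. Kenyon, J. Noga, N. E. Young. Incremental medians via online bidding. \emph{Algorithmica} 50, 2008.
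\bibitem{DZDA26} M. Degryse, I. Zaakour, C. D\"urr, S. Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.
\bibitem{EFKT01} R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30, 2001.
\bibitem{EADL24} A. Elenter, S. Angelopoulos, C. D\"urr, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.
\bibitem{EKMW08} E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72, 2008.
\bibitem{GK22} V. Gupta, N. Kallus. Data pooling in stochastic optimization. \emph{Management Science} 68, 2022.
\bibitem{JS61} W. James, C. Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\bibitem{KRT96} M.-Y. Kao, J. H. Reif, S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Inf. Comput.} 131, 1996.
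\bibitem{KMMO94} A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.
\bibitem{KBTV22} M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. \emph{NeurIPS}, 2022.
\bibitem{LLLSY26} C. Lee, D. Lee, J. Lee, Y. Shin, C. Yun. Optimal learning-augmented algorithm for online bidding. arXiv:2605.07349, 2026.
\bibitem{LI25} S. Li, N. Ignatiadis. Prediction-powered adaptive shrinkage estimation. arXiv:2502.14166, 2025.
\bibitem{LV21} T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. \emph{J. ACM} 68, 2021.
\bibitem{PSK18} M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. \emph{NeurIPS}, 2018.
\bibitem{Rob51} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium}, 1951.
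\bibitem{RZ91} S. J. Russell, S. Zilberstein. Composing real-time systems. \emph{IJCAI}, 1991.
\bibitem{SNL14} A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. \emph{NIPS}, 2014.
\bibitem{Ste56} C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Third Berkeley Symposium}, 1956.
\bibitem{Ste81} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{ZDDPA26} I. Zaakour, M. Degryse, C. D\"urr, V. Perchet, S. Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.
\end{thebibliography}

\newpage
{\Large\bf Appendix}
\appendix

\section{Details from Section~\ref{sec:threshold}}
\label{app:threshold}

\subsection{The information inequality}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We write the integral as a sum over completion times, and compare each term with its value for a constant prior.

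\medskip\noindent
\textbf{Step 1: a lower bound on $D$.}
For $u,v>0$ let $\delta=\min\{1,\max\{|u-\beta|,|v-\beta|\}\}$. We claim that, for an absolute constant $c_0>0$,
\begin{equation}
D(u,v)\ge c_0(u+v)\,\delta^2.
\label{eq:D}
\end{equation}
We have the identity
\[
2D(u,v)=u\,(m-M(u))+v\,(m-M(v))+(a(u)-a(v))^2.
\]
Since $M$ has a unique, nondegenerate maximum and tends to $0$ at both ends, $m-M(x)\ge c\min\{1,(x-\beta)^2\}$ for some $c>0$ and all $x>0$.

If $\max\{u,v\}$ differs from $\beta$ by at least $\beta/4$, its own term proves~\eqref{eq:D}. Otherwise $u+v\le5\beta/2$. If in addition $\min\{u,v\}\le\beta/2$, the third term is at least $(a(3\beta/4)-a(\beta/2))^2$, which suffices. In the remaining case $u,v\in[\beta/2,5\beta/4]$, and the first two terms suffice. This proves~\eqref{eq:D}, and with it the last assertion of the lemma.

\medskip\noindent
\textbf{Step 2: a decomposition.}
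For any continuous function $p$, define
\[
q_p(x)=\frac{a(\beta)}\beta\int_0^\beta e^{-s}p(x+s)\,ds,\qquad
\Gamma_p(x;u,v)=\int_{x-u/2}^{x+v/2}q_p\ -\ a(u)\int_0^ve^{-s}\bar p(x+s)\,ds.
\]
The expression $\Gamma_p$ is linear in $p$, and equals $D(u,v)$ for $p\equiv1$. It vanishes at $(u,v)=(0,0)$. By Fubini's theorem it also vanishes at $(u,v)=(\beta,\beta)$, for every $p$ and $x$.

Now let $p$ be slow. Then $\int q_p=m\int p=m\int\bar p$. The intervals $[z_k-\Delta_k/2,\,z_k+\Delta_{k+1}/2)$ partition $\R$. Since $z$ is monotone, $f_z(z_k+s)=a(\Delta_k)e^{-s}$ for $0\le s<\Delta_{k+1}$. Hence
\begin{equation}
\int(m-f_z)\,\bar p=\sum_k\Gamma_p(z_k;\Delta_k,\Delta_{k+1}),
\label{eq:decomp}
\end{equation}
and the series converges absolutely.

\medskip\noindent
\textbf{Step 3: terms with $\max\{u,v\}>50$.}
The first integral in $\Gamma_p$ covers an interval of length $25$ with endpoint $x$. On this interval $q_p\ge me^{-(25+\beta)/50}p(x)\ge p(x)/5$. The subtracted term is at most $p(x)e^{\beta/100}/(1-1/50)\le2p(x)$. Thus $\Gamma_p(x;u,v)\ge p(x)$.

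\medskip\noindent
\textbf{Step 4: terms with $u,v\le50$.}
Let $J=[x-100,x+100]$ and $V=\int_J|p'|$. Write
\[
\Gamma_p(x;u,v)=p(x)D(u,v)+E(u,v),\qquad E(u,v)=\Gamma_{p-p(x)}(x;u,v).
\]
Since $|p-p(x)|\le V$ on $J$, both partial derivatives of $E$ are bounded in absolute value by $(m/2+1)V\le2V$ on $[0,50]^2$. As $E$ vanishes at $(0,0)$ and $(\beta,\beta)$,
\[
|E(u,v)|\le\min\big\{2V(u+v),\ 4V\max\{|u-\beta|,|v-\beta|\}\big\}\le4V(u+v)\,\delta.
\]
For the last inequality, use the first bound if $\delta\ge1/2$. If $\delta<1/2$, use the second bound and $u+v\ge1$.

By the inequality of arithmetic and geometric means, $4V\delta\le\frac12c_0p(x)\delta^2+8V^2/(c_0p(x))$. By Cauchy--Schwarz and slowness, $V^2\le200e^2p(x)\int_Jp'^2/p$. Together with~\eqref{eq:D}, these give an absolute constant $C'$ such that
\[
\Gamma_p(x;u,v)\ge\tfrac12p(x)D(u,v)-C'(u+v)\int_J\frac{p'^2}p.
\]

\medskip\noindent
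\textbf{Step 5: summation.}
Fix $t\in\R$, and consider the indices $k$ treated in Step~4 with $|z_k-t|\le100$. Their adjacent gaps lie in $[t-150,t+150]$, and each gap is counted at most twice. Their values $\Delta_k+\Delta_{k+1}$ therefore sum to at most $600$. Summing Steps~3 and~4 in~\eqref{eq:decomp} proves the lemma with $C=600C'$.
\end{proof}

\subsection{One or two instances}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $p$ be slow on $\R^d$. Let $p_i$ be obtained by averaging $p$ over a centered interval of length $\beta$ in every coordinate except the $i$-th. For fixed $\theta_{-i}$, the function $\theta_i\mapsto p_i(\theta)$ is slow, and averaging it in $\theta_i$ gives $\bar p$.

For fixed $\omega$ and $\theta_{-i}$ the schedule $Z_i$ is fixed. Apply Lemma~\ref{lem:info} to its monotone version, whose efficiency is no smaller, and integrate over $\omega$ and $\theta_{-i}$. This yields
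\begin{equation}
\int\left(\E f_{Z_i}(\theta_i)-m\right)\bar p(\theta)\,d\theta\le C\int\frac{(\partial_ip_i)^2}{p_i}\le C\int\frac{(\partial_ip)^2}p.
\label{eq:coord}
\end{equation}
The second step is Jensen's inequality for the convex function $(u,v)\mapsto u^2/v$. Summing over $i$,
\begin{equation}
\int S_A\,\bar p\le C\,I(p).
\label{eq:blyth}
\end{equation}

\emph{Parts (i) and (iii).} Take $p(\theta)=\prod_i\sech(\theta_i/N)$ with $N\ge50$. Then $I(p)\le dN^{-2}\int p$, so the mean of $S_A$ under the normalized density $\bar p$ is at most $Cd/N^2$. Letting $N\to\infty$ gives $\inf S_A\le0$, which is (i). By scaling, this density gives the shell $N\le|\theta|\le2N$ a probability that tends to a positive constant depending only on $d$. If $S_A\ge0$, the shell therefore contains a point with $S_A(\theta)=O_d(N^{-2})$, which is (iii).

\emph{Part (ii).} It suffices to find slow functions $p$ that tend to $1$ locally uniformly while $I(p)\to0$. Since $S_A\ge0$, Fatou's lemma and~\eqref{eq:blyth} then give $\int S_A=0$.

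For $d=1$ take $p(\theta)=\sech(\theta/N)$, for which $I(p)\le\pi/N$. For $d=2$ put $\varrho=\sqrt{1+|\theta|^2}$ and
\begin{equation}
p_\varepsilon(\theta)=\varrho^{-\varepsilon}\exp\left(-\varepsilon^{1/\varepsilon}\varrho\right),\qquad0<\varepsilon\le\tfrac1{100}.
\label{eq:prior}
\end{equation}
With $\tau=\varepsilon^{1/\varepsilon}$ we have $|\nabla\ln p_\varepsilon|\le\varepsilon/\varrho+\tau\le2\varepsilon$, so $p_\varepsilon$ is slow. In polar coordinates,
\begin{equation}
I(p_\varepsilon)\le4\pi\int_1^\infty\left(\varepsilon^2\varrho^{-2}+\tau^2\right)\varrho^{1-\varepsilon}e^{-\tau\varrho}\,d\varrho\le4\pi(\varepsilon+\tau^\varepsilon)=8\pi\varepsilon.
\label{eq:priorinfo}
\end{equation}
Hence $S_A=0$ almost everywhere for $d\le2$. For $d=1$, inequality~\eqref{eq:onesided} gives $S_A(\theta)\le S_A(\theta+s)+s$ for all $s>0$, so $S_A$ vanishes everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:brittle}]
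(i) Let $\varepsilon=0.3$. Let $\nu$ be the measure on $[0,\beta)$ with an atom of mass $\varepsilon/a(\beta)^2$ at $0$ and with density
\[
\frac1{a(\beta)^2}\left(m+\varepsilon\Big(\frac12-\frac x\beta\Big)-\frac\varepsilon\beta\right).
\]
The density is positive because $\varepsilon(1/2+1/\beta)<m$. The total mass is $m\beta/a(\beta)^2=1$.

Let $u(x)$ be the expected efficiency at $x$ of a geometric schedule whose phase is drawn from $\nu$. The efficiency of a geometric schedule decays at rate $1$ and jumps by $a(\beta)^2$ at each completion. So $u$ is the unique right-continuous $\beta$-periodic solution of $u'+u=a(\beta)^2\nu$, in the sense of distributions, with $\nu$ extended periodically. Substitution shows that
\[
u(x)=m+\varepsilon\left(\tfrac12-\{x/\beta\}\right),
\]
where $\{\cdot\}$ denotes the fractional part.

Process the two instances in random order. Run $\Geo$ on the first. On the second, run the geometric schedule whose phase is the first error plus a sample of $\nu$. With $x=\theta_1-\theta_2$, the surplus is $\frac\varepsilon2(1-\{x/\beta\}-\{-x/\beta\})$. This is $\varepsilon/2$ if $x\in\beta\Z$, and $0$ otherwise. The algorithm is thus $R^*$-robust, with consistency $1/(m+\varepsilon/4)<2.08$.

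(ii) We use induction on $d$, the base case being Theorem~\ref{thm:small}(ii). Let $S'(\theta_1,\dots,\theta_{d-1})$ be the surplus of the first $d-1$ instances. When their errors are fixed, the surplus of the last instance has infimum at most $0$ over $\theta_d$, by Theorem~\ref{thm:small}(i). So $S'\ge0$, and $S'\equiv0$ by induction. The surplus of the last instance is then nonnegative everywhere, and it vanishes by the base case.
\end{proof}

\subsection{Three or more instances}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
We have $\zeta'=\beta/(1-g'(\zeta))\in[2\beta/3,2\beta]$ and $\zeta''=\beta^2g''(\zeta)/(1-g'(\zeta))^3$. Hence
\begin{equation}
\zeta'(t)=\beta+\beta g'(\theta)+O(\rho^{-2}),\qquad\zeta''(t)=\beta^2g''(\theta)+O(\rho^{-3}).
\label{eq:zeta}
\end{equation}
For $|s|\le\sqrt\rho$ and large $\rho$, the point $\zeta(t+s)$ is within $\rho/2$ of $\theta$. Differentiating once more gives $\zeta'''(t+s)=O(\rho^{-3})$ in this range. By Taylor's theorem,
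\[
e^{\zeta(t+s)-\zeta(t)}=e^{\zeta'(t)s}\left(1+\tfrac12\zeta''(t)s^2+O\big((1+s^4)\rho^{-3}\big)\right)\qquad(|s|\le\sqrt\rho).
\]
For $s<-\sqrt\rho$, both $e^{\zeta(t+s)-\zeta(t)}$ and $e^{\zeta'(t)s}$ are at most $e^{2\beta s/3}$. This range therefore contributes $O(\rho^{-3})$ to the integral of the left-hand side, and to that of the main term on the right. Integrating against $W$,
\[
\int W(s)e^{\zeta(t+s)-\zeta(t)}ds=M(\zeta'(t))+\tfrac12\zeta''(t)\,M''(\zeta'(t))+O(\rho^{-3}).
\]
The lemma follows by expanding $M$ and $M''$ around $\beta$, using~\eqref{eq:zeta} and $M'(\beta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Write $\rho=\rho(\theta)\ge L$. We have
\[
\partial_ig=-\frac{\theta_i}{2\rho^2},\qquad\partial_i^2g=-\frac1{2\rho^2}+\frac{\theta_i^2}{\rho^4},\qquad\partial_i^3g=\frac{3\theta_i}{\rho^4}-\frac{4\theta_i^3}{\rho^6}.
\]
Thus $|\partial_i^jg|\le7\rho^{-j}$ for $j=1,2,3$, and $|\partial_ig|\le1/(2L)$. The function $\rho(\cdot)$ is $1$-Lipschitz, so it is at least $\rho/2$ within distance $\rho/2$ of $\theta$. Lemma~\ref{lem:expand} therefore applies to each coordinate with $C_0=56$. For $d\ge3$,
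\begin{equation}
\frac1d\sum_{i=1}^d\left(\partial_i^2g+(\partial_ig)^2\right)=\frac1d\left(-\frac d{2\rho^2}+\frac{5|\theta|^2}{4\rho^4}\right)\le-\frac{2d-5}{4d\rho^2}\le-\frac1{12\rho^2}.
\label{eq:laplace}
\end{equation}
The first $d-1$ instances contribute no surplus, and each instance is last with probability $1/d$. By~\eqref{eq:kernel}, Lemma~\ref{lem:expand} and $M''(\beta)<0$,
\[
S_{\Stein_d}(\theta)\ge\frac{\beta^2|M''(\beta)|}{24\rho^2}-O(\rho^{-3}),
\]
with an absolute implied constant. For large $L$ this is at least $\beta^2|M''(\beta)|/(48\rho^2)$. Finally, $\rho^2\le L^2(1+|\theta|^2)$.
\end{proof}

\paragraph{The arithmetic mean.}
The proof above gives $\E f_{Z_i}(\theta_i)\ge m+x_i$, where $x_i=O(\rho^{-2}/d)$ and $\sum_ix_i=\Omega(\rho^{-2})$. Since $1/(m+x_i)=1/m-x_i/m^2+O(x_i^2)$, the arithmetic mean of the individual ratios is also below $R^*$ everywhere when $L$ is large. Conversely, the arithmetic mean is at least the harmonic mean. If it is at most $R^*$ everywhere and $d\le2$, Theorem~\ref{thm:small}(ii) forces it to equal $R^*$ almost everywhere.

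\section{Details from Section~\ref{sec:large}}
\label{app:large}

In both constructions we assume that $d$ exceeds a large absolute constant. For smaller $d$, running $\Geo$ on every instance meets the stated bounds after adjusting the implied constants.

\subsection{The best schedule in hindsight}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $K=d^{1/4}$, $\eta=1/K$ and $J=\lceil K\rceil$.

\medskip\noindent
\textbf{Step 1: a finite set of schedules.}
Let $\mathcal N$ consist of the schedules formed by all points of the grid $\eta\Z$ outside $[-2K,K]$, together with any subset of the grid points inside. Then $\ln|\mathcal N|=O(K^2)$. We claim that for every $z$ there is $z'\in\mathcal N$ with
\begin{equation}
f_{z'}(x)\ge f_z(x)-\eta-e^{1-K}\qquad\text{for all }|x|\le K.
\label{eq:net}
\end{equation}
Round every $z_k$ down to the grid, and let $z'$ use those rounded points that lie in $[-2K,K]$. Let contract $k$ attain the maximum in $f_z(x)$. If $z_k<-2K+\eta$, then $f_z(x)\le e^{1-K}$. If $z_{k-1}$ and $z_k$ round to the same point, then $f_z(x)\le\eta$. In both cases~\eqref{eq:net} is trivial.

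Otherwise the rounded $z_k$ belongs to $z'$, and its predecessor in $z'$ is at most $\max\{z_{k-1},-2K\}$. Hence
\[
e^xf_{z'}(x)\ge(1-\eta)e^{z_k}-e^{z_{k-1}}-e^{-2K},
\]
which gives~\eqref{eq:net} because $z_k\le x$ and $x\ge-K$.

\medskip\noindent
\textbf{Step 2: an experts algorithm.}
We use the multiplicative update of~\cite{CMS07,EKMW08,SNL14}. Give $\Geo$ the fixed weight $1-\eta$, and give each $z'\in\mathcal N$ the initial weight $\eta/|\mathcal N|$. On each instance, choose among these options with probabilities proportional to their weights. After observing $\theta_i$, multiply the weight of each $z'$ by $1+\eta(f_{z'}(\theta_i)-m)$.

Fix any sequence of at most $d$ instances, and let $m+x_i$ be the expected efficiency on instance $i$. The total weight starts at $1$, and instance $i$ multiplies it by $1+\eta x_i\le e^{\eta x_i}$. The final total is at least the weight $1-\eta\ge e^{-2\eta}$ of $\Geo$, and at least the final weight of any $z'$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
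\begin{equation}
\sum_ix_i\ge-2,\qquad\sum_i(m+x_i)\ge\sum_if_{z'}(\theta_i)-\eta d-\frac{\ln(|\mathcal N|/\eta)}\eta=\sum_if_{z'}(\theta_i)-O(d^{3/4}).
\label{eq:prod}
\end{equation}

\medskip\noindent
\textbf{Step 3: the algorithm and its robustness.}
Let $B$ process the instances in random order and run $\Geo$ on the first $J$ consecutive triples. If one of these triples has all its errors in $[-K,K]$, then $B$ runs the experts algorithm on the remaining instances. Otherwise it continues with $\Geo$. The experts algorithm is started with probability at most $J\pi_K(\theta)$. By~\eqref{eq:prod}, $S_B\ge-2J\pi_K$.

Algorithm $A$ runs $\Triples$ with probability $\varepsilon=2JK^2/(\gamma'd)=O(d^{-1/4})$, and runs $B$ otherwise. By~\eqref{eq:triples},
\[
S_A\ge2J\pi_K-(1-\varepsilon)\,2J\pi_K\ge0.
\]

\medskip\noindent
\textbf{Step 4: the comparison.}
Let $n$ be the number of errors in $[-K,K]$. If $n\le md$, the supremum in the theorem is at most $m$, and robustness suffices.

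Suppose that $n>md$. Given the earlier triples, each of the first $J$ triples lies in $[-K,K]$ with probability at least $((n-3J)/d)^3\ge1/27$. So $A$ starts the experts algorithm except with probability at most $\varepsilon+(26/27)^J=O(d^{-1/4})$. When it does,~\eqref{eq:net} and~\eqref{eq:prod} show that its expected total efficiency is at least
\[
\sum_{i:\,|\theta_i|\le K}f_z(\theta_i)-3J-d\,(\eta+e^{1-K})-O(d^{3/4})
\]
for every $z$. Efficiencies are nonnegative and the sum is at most $d$, so the exceptional event costs a further $O(d^{3/4})$. Dividing by $d$ completes the proof.
\end{proof}

\subsection{Optimal consistency}

\begin{proof}[Proof of Theorem~\ref{thm:cons}, impossibility]
Let $A$ be sequential and $R^*$-robust. We may assume that its schedules are monotone, since this lowers no efficiency and does not change what $A$ observes. We show that, on input $0$, its first two schedules are almost surely geometric. Each then has efficiency at most $1-1/b$, which gives the bound.

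Let $\mathcal E$ be the event, determined by $\omega$, that on input $0$ no instance other than instance $1$ is processed before instance $2$. Let $Z^\circ$ be the schedule of instance $2$ on input $0$. On $\mathcal E$, we have $Z_2=Z^\circ$ on every input with $\theta_1=0$. It suffices to prove that $Z^\circ$ is almost surely geometric on $\mathcal E$. The same argument applies to every ordered pair of instances, and this covers both the first and the second instance processed.

\medskip\noindent
\textbf{Step 1: reduction to two coordinates.}
Write $(s,t)=(\theta_1,\theta_2)$. Let $n\ge50$, and let $p$ be the probability density proportional to $\sech(\cdot/n)$, so that $I(p)\le n^{-2}$. Draw $\theta_3,\dots,\theta_d$ independently from $\bar p$. Define
\[
F_1(s,t)=m-\E f_{Z_1}(s),\qquad F_2(s,t)=m-\E f_{Z_2}(t),
\]
where the expectations include these draws. By Lemma~\ref{lem:info}, each of the other instances has expected efficiency at most $m+C/n^2$. Robustness implies
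\begin{equation}
F_1(s,t)+F_2(s,t)\le Cd/n^2\qquad\text{for all }(s,t).
\label{eq:two}
\end{equation}

\medskip\noindent
\textbf{Step 2: a prior that charges the line $s=0$.}
Fix $N\ge150$, $\sigma\in(0,1)$ and $0<\varepsilon\le1/(2N)$. Let $h(t)=\sech(t/N)$ and $P=(8/\sigma)\,p_\varepsilon$, with $p_\varepsilon$ as in~\eqref{eq:prior}. Let $P_2$ be the average of $P$ over a centered interval of length $\beta$ in $s$. Since $p_\varepsilon(0)\ge e^{-\varepsilon}$ and $|\nabla\ln p_\varepsilon|\le2\varepsilon$, for $s\in[0,\sigma]$ we have
\[
P_2(s,t)\ge\frac8\sigma\,e^{-5\varepsilon-2\varepsilon|t|}\ge\frac4\sigma\,e^{-|t|/N}\ge\frac{2h(t)}\sigma.
\]
Define
\[
w_s(t)=P_2(s,t)-\one_{[0,\sigma]}(s)\,h(t)/\sigma.
\]
Then $w_s\ge P_2/2$ everywhere, and $w_s\ge h/\sigma$ for $s\in[0,\sigma]$. Also $|w_s'|\le3P_2/(2N)\le3w_s/N$, so $w_s$ is slow. These two lower bounds on $w_s$, and Jensen's inequality as in~\eqref{eq:coord}, give
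\begin{equation}
\int I(w_s)\,ds\le4\iint\frac{(\partial_tP_2)^2}{P_2}+2\int_0^\sigma\!\!\int\frac{(h'/\sigma)^2}{h/\sigma}\,dt\,ds\le4I(P)+2I(h).
\label{eq:ws}
\end{equation}
Consider the finite nonnegative measure
\[
\mu=\bar w_s(t)\,ds\,dt+\delta_0(ds)\,\bar h(t)\,dt,
\]
where $\delta_0$ is the unit mass at $0$. It is obtained from $\bar P$ by moving mass from the strip $0\le s\le\sigma$ onto the line $s=0$, without changing $t$.

\medskip\noindent
\textbf{Step 3: integration against $\mu$.}
The schedule $Z_1$ does not depend on $s$. By~\eqref{eq:onesided}, $F_1(0,t)\ge F_1(s,t)-\sigma$ for $s\in[0,\sigma]$. Applying~\eqref{eq:coord} in two dimensions, with $\theta_3,\dots,\theta_d$ treated as part of the randomness, we get
\[
\int F_1\,d\mu\ge\iint F_1\bar P-\sigma\!\int h\ \ge\ -C\,I(P)-\sigma\!\int h.
\]
The schedule $Z_2$ does not depend on $t$. Apply Lemma~\ref{lem:info} with $w_s$ for each $s$, and with $h$ on the line $s=0$. By~\eqref{eq:ws},
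\[
\int F_2\,d\mu\ge-C\big(4I(P)+2I(h)\big)+\tfrac12\E\left[\one_{\mathcal E}\,G_h(Z^\circ)\right]-C\,I(h).
\]
Add the two bounds and use~\eqref{eq:two}. None of $\mu$, $\mathcal E$ and $Z^\circ$ depends on $n$, so letting $n\to\infty$ gives
\[
\tfrac12\E\left[\one_{\mathcal E}\,G_h(Z^\circ)\right]\le5C\,I(P)+3C\,I(h)+\sigma\!\int h.
\]
Now let $\varepsilon\to0$, so that $I(P)\to0$ by~\eqref{eq:priorinfo}, and then let $\sigma\to0$. We obtain
\[
\E\left[\one_{\mathcal E}\,G_h(Z^\circ)\right]\le6C\,I(h)\le6\pi C/N.
\]
The left-hand side is nonnegative and nondecreasing in $N$, so it is $0$. By Lemma~\ref{lem:info}, $Z^\circ$ is almost surely geometric on $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}, construction]
Let $K=2\ln d$, $w=d^{-1/3}$ and $\lambda=w/(\beta-w)$. An instance is \emph{exact} if its error is $0$. We use three randomized schedules.
\begin{itemize}
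\item The \emph{aligned} schedule is geometric, with phase uniform in $[-w,0]$. Let $m+\psi(x)$ be its expected efficiency at $x$. Then $m+\psi(0)\ge1-1/b-w$.
\item The \emph{complementary} schedule is geometric, with phase uniform in $[0,\beta-w]$. The mixture of these two schedules with probabilities $w/\beta$ and $1-w/\beta$ is $\Geo$. Hence the complementary schedule has expected efficiency $m-\lambda\psi(x)$.
\item The schedule $\Trust$ is obtained from $\Geo$ by deleting all points in $(-K,0)$ and inserting the point $0$. Its efficiency at $0$ is at least $1-d^{-2}\ge m+1/2$. For $|x|>K\ge2\beta$, its last completed contract is that of $\Geo$, so its expected efficiency is at least $m$.
\end{itemize}
Let $\theta_{(1)},\theta_{(2)},\dots$ be the errors in uniformly random order. Let $e_j$ be the probability that the first $j$ instances are exact, and put
\[
\Psi_1=\E\,\psi(\theta_{(1)}),\qquad\Psi_2=\E\left[\one_{\{\theta_{(1)}=0\}}\,\psi(\theta_{(2)})\right].
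\]

\medskip\noindent
\textbf{Step 1: the main algorithm.}
As long as all previous instances were exact, algorithm $B_0$ uses the aligned schedule in positions $1$ and $2$, and $\Trust$ in later positions. After the first inexact instance it uses $\Geo$.

The first two positions contribute $\Psi_1+\Psi_2$ to the surplus. Each use of $\Trust$ on an exact instance contributes at least $1/2$. The only other possible loss is at most $1$. It occurs only if the first two instances are exact and the first inexact error lies in $[-K,K]$.

Suppose that $n_0$ instances are exact and $n\ge n_0$ errors lie in $[-K,K]$. This event is impossible unless $2\le n_0<d$. In that case its probability is
\[
\frac{n_0(n_0-1)}{d(d-1)}\cdot\frac{n-n_0}{d-n_0}\le\frac{n(n-1)}{d(d-1)}\cdot\frac{n-2}{d-2}=\pi_K.
\]
Since $e_j$ is nonincreasing in $j$, for any $2\le k\le d$ we have
\begin{equation}
S_{B_0}\ge\Psi_1+\Psi_2-\pi_K+\tfrac12(k-2)\,e_k.
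\label{eq:main}
\end{equation}

\medskip\noindent
\textbf{Step 2: three compensating algorithms.}
Algorithm $B_1$ uses the complementary schedule on every instance. Algorithm $B_2$ splits the random order into consecutive pairs. It uses the complementary schedule on the second instance of a pair if the first was exact, and $\Geo$ on all other instances. Algorithm $B_3$ is $\Triples$. Then
\[
S_{B_1}=-\lambda d\,\Psi_1,\qquad S_{B_2}=-\lambda\lfloor d/2\rfloor\,\Psi_2,\qquad S_{B_3}\ge\frac{\gamma'd}{K^2}\,\pi_K.
\]
Set
\[
\varepsilon_1=\frac1{\lambda d},\qquad\varepsilon_2=\frac1{\lambda\lfloor d/2\rfloor},\qquad\varepsilon_3=\frac{K^2}{\gamma'd}.
\]
Let $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3=O(d^{-2/3})$ and $k=2+\lceil2\varepsilon d\rceil=O(d^{1/3})$. Let $B_j'$ follow $B_j$ in random order, except that if the first $k$ instances are all exact, it uses $\Trust$ on all the remaining ones. This changes the total efficiency by at most $d$, on an event of probability $e_k$. Hence $S_{B_j'}\ge S_{B_j}-d\,e_k$.

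\medskip\noindent
\textbf{Step 3: the mixture.}
Algorithm $A$ runs $B_0,B_1',B_2',B_3'$ with probabilities proportional to $1,\varepsilon_1,\varepsilon_2,\varepsilon_3$. The terms $\Psi_1$, $\Psi_2$ and $\pi_K$ in~\eqref{eq:main} cancel, leaving
\[
(1+\varepsilon)\,S_A\ge\left(\tfrac12(k-2)-\varepsilon d\right)e_k\ge0.
\]
So $A$ is $R^*$-robust. On input $0$, the expected total efficiency of $B_0$ falls short of $d$ by at most $2/b+2w+1/d$. That of each $B_j'$ falls short by at most $k+1$. Therefore
\[
d\,\big(1-\eff(A,0)\big)\le\frac2b+2w+\frac1d+\varepsilon(k+1)=\frac2b+O(d^{-1/3}).\qedhere
\]
\end{proof}

\section{Details from Sections~\ref{sec:bidding} and~\ref{sec:ski}}
\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:bidding}]
In this proof we set
\[
W=\one_{(-\infty,1)}+\chi\one_{(-\infty,0)},\qquad M(x)=\int W(s)e^{xs}ds=\frac{e^x+\chi}x,
\]
and we let $\beta$ be the minimizer of $M$. The algorithm $\Geo$, the warped sequences and the averages $\bar p$ all use this $\beta$. We have $1\le\beta<1.3$, $M(\beta)=e^\beta=R_\chi-\chi<4$ and $M''(\beta)>0$.

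\medskip\noindent
\textbf{Part (iii).}
Run $\Stein_d$. In search, decide by a fair coin which side receives the even excursions, so that~\eqref{eq:cost} is the expected ratio for a target on either side. Averaging~\eqref{eq:cost} over the shift $U$ shows that a warped sequence has expected ratio
\[
\chi+\int W(s)e^{\zeta(t+s)-\zeta(t)}ds.
\]
For $\Geo$ this equals $R_\chi$. By Lemma~\ref{lem:expand} and~\eqref{eq:laplace}, the sum of the $d$ expected ratios is at most
\[
dR_\chi-\frac{\beta^2M''(\beta)}{24\rho^2}+O(\rho^{-3}).
\]
This proves (iii) when the earlier errors are observed.

In bidding, replace each earlier error $\theta_j$ by the value $z_k$ of its successful bid, which is within $\beta$ of $\theta_j$. Lemma~\ref{lem:expand} is then applied at a point within distance $\beta\sqrt d$ of $\theta$. The gradient of $\partial_i^2g+(\partial_ig)^2$ is $O(\rho^{-3})$. So for $L\ge2\beta\sqrt d$ the bound changes by $O(\sqrt d\,\rho^{-3})$, and it suffices to take $L$ large in terms of $d$.

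\medskip\noindent
\textbf{Parts (i) and (ii).}
We show that there are constants $\kappa\in(0,1/50]$ and $C$ such that, for every strategy $z$ and every slow $p$ on $\R$ with $|p'|\le\kappa p$,
\begin{equation}
\int(c_z-R_\chi)\,\bar p\ge-C\,I(p).
\label{eq:info2}
\end{equation}

First, sorting $z$ does not increase~\eqref{eq:cost}. To see this, let $Q=\{k:z_k<\theta\}$. The set $(Q+1)\setminus Q$ is finite and has one more element than $Q\setminus(Q+1)$. Indices in the former have $z_k\ge\theta$, and indices in the latter have $z_k<\theta$. Hence
\[
\sum_{k\in Q}e^{z_{k+1}}\ge\sum_{k\in Q}e^{z_k}+\min_{k\notin Q}e^{z_k},
\]
and the right-hand side is the value for the sorted sequence. We may thus assume that $z$ is nondecreasing.

Let $q(x)=\int_0^\infty e^{-s}p(x+s-\beta/2)\,ds$. Then $\int q=\int p$ and $|q'|\le\kappa q$. By Jensen's inequality, $I(q)\le I(p)$. From~\eqref{eq:cost}, the left-hand side of~\eqref{eq:info2} equals $\sum_k\Gamma_q(z_k;\Delta_{k+1})$, where now
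\[
\Gamma_q(x;v)=\frac{e^v+\chi}\beta\int_x^{x+\beta}q\ -\ M(\beta)\int_x^{x+v}q.
\]
This is linear in $q$ and vanishes at $v=\beta$. For $q\equiv1$ it equals $e^v+\chi-e^\beta v$, which is at least $(v-\beta)^2/2$ for $v\ge0$.

\emph{Case 1: $v>10$.} Then $\Gamma_q\ge q(x)(e^{v-\kappa\beta}-4ve^{\kappa v})\ge0$.

\emph{Case 2: $0\le v\le10$.} Let $V=\int_x^{x+10}|q'|$ and $C_1=e^{10}+4$. The function $\Gamma_{q-q(x)}(x;\cdot)$ vanishes at $\beta$, and its derivative is bounded by $C_1V$ in absolute value. So
\[
\Gamma_q(x;v)\ge\tfrac12q(x)(v-\beta)^2-C_1V\,|v-\beta|.
\]
Since $V\le10\kappa e^{10\kappa}q(x)$, we can fix $\kappa$ so that $C_1V\le q(x)/4$. Then $\Gamma_q\ge0$ whenever $|v-\beta|\ge1/2$. For the remaining terms, minimizing over $v$ and applying Cauchy--Schwarz give
\[
\Gamma_q(x;v)\ge-\frac{C_1^2V^2}{2q(x)}\ge-C_2\int_x^{x+10}\frac{q'^2}q
\]
for a constant $C_2$. These terms have $v\ge1/2$, so their points $z_k$ are at least $1/2$ apart. Summing proves~\eqref{eq:info2}.

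The proof of Theorem~\ref{thm:small}(i) and of the almost-everywhere statement in (ii) now applies, with $R_\chi-c_z$ in place of $f_z-m$. Its priors satisfy $|\partial_ip|\le\kappa p$ for large $N$ and small $\varepsilon$. In search, we draw the sides of the targets independently and uniformly. This proves the claims for the ratio averaged over the sides. If that average equals $R_\chi$ and the algorithm is $R_\chi$-robust, then the ratio equals $R_\chi$ for every choice of sides.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ski}]
For ski rental, normalize the buying cost to $1$. Let $\mu$ be the probability density $\min\{x,1\}e^{-x}/(1-1/e)$ on $x>0$. If the algorithm buys at time $T\in[0,\infty]$, the integral of its cost against $e^{-x}$ is $(1-e^{-T})+e^{-T}=1$. So every buying time has mean ratio $e/(e-1)$ under $\mu$.

Under the product measure $\mu^d$, the buying time of an instance is independent of its horizon. The mean ratio of the batch is therefore $e/(e-1)$. A function that never exceeds its mean equals it almost everywhere.

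For one-max search, an algorithm acts on ramps as a possibly random threshold $T$. Its profit is $T$ if $x\ge T$, and $1$ otherwise. Let $\nu$ be the distribution on $[r,H]$ with $\nu([t,H])=(r-1)/(t-1)$. Every threshold has expected profit $1+(T-1)\,\nu([T,H])\le r$, while
\[
\int x\,d\nu=r+(r-1)\ln\frac{H-1}{r-1}=r^2.
\]
Under the probability measure $\mu(dx)=x\,\nu(dx)/r^2$, every threshold thus has mean efficiency at most $1/r$. The same holds for the batch under $\mu^d$. An $r$-robust algorithm has efficiency at least $1/r$ everywhere, so equality holds $\mu^d$-almost everywhere. The claim follows because $\mu$ has a positive density on $(r,H)$.
\end{proof}

\end{document}
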